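\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\law}{\overset{\mathcal{L}}{\rightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{A short proof of asymptotic normality in nonparametric quantile regression for time series with replicated observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the central limit theorem of Deb and Jana for the kernel estimate of a conditional quantile from a time series with replicated observations. The existing proof separates noise from bias and checks the conditions of the martingale central limit theorem with the help of an imported lemma. We use instead that the conditional log-characteristic function of a summand depends on the covariate alone. One second moment bound, applied to this function, handles the noise and the fluctuation of the bias together. The argument needs fewer regularity conditions, works for every admissible bandwidth, and identifies all centring sequences for which the limit holds. The printed statement requires some corrections, among them a factor $1/2$ in the bias, and we show by examples that none of them can be omitted.
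\end{abstract}

\section{Introduction}
\label{sec:introduction}

A time series has replicated observations when several responses $Y_{tj}$ share the covariate value $X_t$ recorded at time $t$. The wind speeds of all the cyclones in a year, paired with a climate index for that year, are a typical instance \citep{elsner}. To study the upper quantiles of such data, \citet{deb} reduce the responses at each time to a sample quantile and smooth these quantiles against the covariate with a Nadaraya--Watson estimator. Their main result, Theorem 2.2, says that the estimator is asymptotically normal when the covariate is short-range dependent in the sense of \citet{wu2005}.

The closest earlier result is Theorem 1 of \citet{zhao}, which concerns the same regression model; see \citet{wu2010} for related theory. The proof of Deb and Jana splits the estimation error into a noise term and a bias term. For the noise, it invokes the martingale central limit theorem, after checking a Lindeberg condition and the convergence of a conditional variance. That variance is split into three parts, one of which is bounded by Lemma 1 of \citet{zhao}. The bias is split into three parts in the same way, and consistency of the density estimate is quoted from the literature. The martingale central limit theorem is also the usual tool for related estimators, as in \citet{kulik} and \citet{rosa}.

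Our aim is to do without these splittings, the Lindeberg condition and the quoted results. We centre the numerator of the estimator exactly and keep it in one piece. The conditional log-characteristic functions of its terms add up to a sum $\sum_t\ell(X_t)$, and the theorem follows once the mean of this sum is computed and its variance is seen to vanish. Both tools in this argument are known, and both are proved here in a few lines. The first is a variance bound by orthogonal projections, an idea of \citet{gordin} and \citet{hannan} that \citet{wu2005} connected to coupling. The second is the stopped product of conditional characteristic functions, which underlies the principle of conditioning of \citet{jakubowski}. The work nearest to ours in method is \citet{elmachkouri}, where conditional characteristic functions are used directly to obtain stable limits for Markov chains; see in particular their Lemma A.4. Our contribution is to apply the first tool to the function $\ell$, which is what shortens the proof for kernel regression.

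The paper is organized in the following way. Section~\ref{sec:methods} sets out the model, the corrections to the printed statement and the theorem. Section~\ref{sec:conclusion} has some closing remarks. The complete proof is in Section~\ref{sec:proof}, and Section~\ref{sec:additional} shows why the corrections are needed.

\section{Methodology}
\label{sec:methods}

\subsection{Notations and existing results}
\label{subsec:notations}

We write $\law$ for convergence in law, $\ind$ for an indicator and $\|Y\|=(\E|Y|^2)^{1/2}$ for a real or complex random variable $Y$. Limits are taken as $n\to\infty$, and $C$ is a constant that does not depend on $n$. All references to \citet{deb} are to the arXiv version of July 2021.

Fix $\tau\in(0,1)$ and let $Q_t$ be the sample $\tau$-quantile of the responses at time $t$. The model of \citet{deb} is
\begin{equation}
\label{eq:model}
Q_t=\mu(X_t)+\sigma(X_t)e_t,\qquad t=1,\dots,n,
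\end{equation}
where $\mu$ and $\sigma>0$ are Borel functions and the $e_t$ are independent and identically distributed (iid) with mean $0$ and variance $1$. The replicates enter only through \eqref{eq:model}, so we need no assumption on their number. The covariate has density $g$. It is scalar, as in the formulas of their theorem; vectors are discussed in Section~\ref{subsec:implementation}.

Fix a point $x$, a kernel $K$ and bandwidths $b=b_n>0$ with
\[
b\to0,\qquad N:=nb\to\infty .
\]
Put $K_t=K((x-X_t)/b)$, $\phi_K=\int K^2(u)\,du$ and $\psi_K=\int u^2K(u)\,du$. The estimates of $g(x)$ and $\mu(x)$, and the standardized error with bias correction $d$, are
\[
\hat g=\frac1N\sum_{t=1}^nK_t,\qquad
\hat\mu=\frac1{N\hat g}\sum_{t=1}^nK_tQ_t,\qquad
Z_n(d)=\frac{\sqrt{N\hat g}}{\sigma(x)\sqrt{\phi_K}}\bigl(\hat\mu-\mu(x)-d\bigr).
\]
We set $Z_n(d)=0$ if $\hat g\leqslant0$. Finally, let
\begin{equation}
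\label{eq:delta}
\delta_n=\frac{b^2\psi_K}{2}\left(\mu''(x)+\frac{2\mu'(x)g'(x)}{g(x)}\right).
\end{equation}

Theorem 2.2 of \citet{deb} asserts that $Z_n(2\delta_n)\law\Nor(0,1)$. Read literally, it is false, and five points have to be settled before it can be proved.
\begin{itemize}
\item[(i)] The bias is $\delta_n$, not $2\delta_n$.
\item[(ii)] The bias can be replaced by its leading term only if the bandwidth is not too large.
\item[(iii)] The covariate must not depend on future innovations. Their Assumption 2 permits such dependence, but their proof takes it to be absent.
\item[(iv)] Their Assumption 3 should be read as independence of $e_t$ from the innovations up to time $t$ and the earlier errors \emph{jointly}. This is what gives the martingale property in their proof.
\item[(v)] A kernel of unbounded support needs some condition on the model away from $x$.
\end{itemize}
Theorem 1 of \citet{zhao} agrees with (i), (ii), (iii) and (v). It includes the factor $1/2$ in the definition of $\psi_K$, and it assumes $nb^9\to0$, a causal covariate and a kernel of bounded support.

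\subsection{Main assumptions and proposed method}
\label{subsec:main}

Let $\eps_t$, $t\in\mathbb Z$, be iid and let $\F_t$ be generated by $(\dots,\eps_{t-1},\eps_t)$. For $k\geqslant1$, let $g_k(y\mid\F_0)$ be the conditional density of $X_k$ given $\F_0$, a measurable function of $y$ and $(\dots,\eps_{-1},\eps_0)$. Replacing $\eps_0$ in this function by an independent copy $\eps_0'$ gives $g_k(y\mid\F_0^*)$. The dependence measure of \citet{deb} is
\[
\theta_k=\sup_y\|g_k(y\mid\F_0)-g_k(y\mid\F_0^*)\|,\qquad \Theta_\infty=\sum_{k\geqslant1}\theta_k .
\]

\begin{assumption}
\label{a:covariate}
$X_t=h(\dots,\eps_{t-1},\eps_t)$ for a measurable function $h$, and $\Theta_\infty<\infty$.
\end{assumption}

\begin{assumption}
\label{a:errors}
$e_t$ is independent of the $\sigma$-field $\G_{t-1}$ generated by $\F_t$ and $e_1,\dots,e_{t-1}$.
\end{assumption}

\begin{assumption}
\label{a:kernel}
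$K$ is bounded, measurable and symmetric, with $\int K(u)\,du=1$ and $\int u^2|K(u)|\,du<\infty$.
\end{assumption}

\begin{assumption}
\label{a:point}
$g(x)>0$, $\sigma$ is continuous at $x$, and $\mu$ and $g$ have bounded fourth derivatives near $x$.
\end{assumption}

With the readings (iii) and (iv), these four assumptions follow from those of \citet{deb}. We have dropped their smoothness conditions on $K$ and $\sigma$ and their bound on $g_1(\cdot\mid\F_0)$. An error may influence later covariates, as it does in an autoregression. The next assumption answers point (v). It holds automatically when $K$ has bounded support.

\begin{assumption}
\label{a:tail}
There is a Borel neighbourhood $B$ of $x$, possibly $\R$, on which $\mu$, $\sigma$ and $g$ are bounded, such that $R_n:=N^{-1/2}\sum_{t=1}^n|K_t|(1+|Q_t|)\,\ind\{X_t\notin B\}\to0$ in probability.
\end{assumption}

Define the weight function, the weighted mean of $\mu$ and the exact bias by
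\begin{equation}
\label{eq:weights}
w(y)=\frac1{\sqrt N}K\Bigl(\frac{x-y}b\Bigr)\ind_B(y),\qquad
m_n=\frac{\E[w(X_0)\mu(X_0)]}{\E[w(X_0)]},\qquad \beta_n=m_n-\mu(x).
\end{equation}
The denominator of $m_n$ is positive for large $n$, by \eqref{eq:moments} below.

\begin{theorem}
\label{thm:clt}
Under Assumptions \ref{a:covariate}--\ref{a:tail}, the following hold whenever $b\to0$ and $nb\to\infty$.
\begin{itemize}
\item[(a)] $Z_n(\beta_n)\law\Nor(0,1)$.
\item[(b)] For constants $d_n$, $Z_n(d_n)\law\Nor(0,1)$ if and only if $\sqrt{nb}\,(d_n-\beta_n)\to0$.
\item[(c)] $\beta_n-\delta_n$ is $o(b^2)$, and it is $O(b^4)$ if $\int u^4|K(u)|\,du<\infty$.
\end{itemize}
In particular, if $nb^5=O(1)$, or if $nb^9\to0$ and $\int u^4|K(u)|\,du<\infty$, then
\begin{equation}
\label{eq:clt}
\frac{\sqrt{nb\,\hat g}}{\sigma(x)\sqrt{\phi_K}}\bigl(\hat\mu-\mu(x)-\delta_n\bigr)\law\Nor(0,1).
\end{equation}
\end{theorem}

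Statement \eqref{eq:clt} is the corrected theorem of Deb and Jana. By part (b), the theorem covers every bandwidth sequence for which either \eqref{eq:clt} or its printed form is true.

The method is easiest to see when the errors are independent of the whole covariate process. Let $T_n=\sum_tw(X_t)(Q_t-m_n)$, and let $\ell(y)$ be the log-characteristic function, at $s$, of one term given $X_t=y$. Conditioning on the covariates gives $\E\exp(\ii sT_n)=\E\exp\sum_t\ell(X_t)$, so it is enough to show that $\sum_t\ell(X_t)$ converges to the right constant. A mean and a variance settle that. Feedback from the errors to later covariates costs only a stopping rule. The details are in Section~\ref{sec:proof}.

\subsection{Implementation}
\label{subsec:implementation}

\citet{deb} recommend $b=n^{-1/5}$ and a kernel of bounded support. For such a kernel we take $B$ to be a small interval around $x$. Then $R_n=0$ for large $n$, and \eqref{eq:clt} needs only Assumptions \ref{a:covariate}--\ref{a:point}.

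For other kernels, Assumption~\ref{a:tail} holds with $B=\R$ if $\mu$, $\sigma$ and $g$ are bounded. If only $(1+|\mu|+\sigma)g$ is bounded, then a small interval $B=(x-\epsilon,x+\epsilon)$ gives
\[
\E R_n\leqslant C\sqrt N\int_{|u|\geqslant\epsilon/b}|K(u)|\,du,
\]
which tends to $0$ under either of the two conditions for \eqref{eq:clt}. For the Gaussian kernel and $b=n^{-a}$ with $0<a<1$, it is enough that $\E|Q_1|<\infty$, since $\E R_n\leqslant\sqrt{n/b}\,K(\epsilon/b)(1+\E|Q_1|)$.

For covariates in $\R^p$, take $N=nb^p\to\infty$ and use $N$ in place of $nb$ throughout. The proof is the same, with $b^{p/2}$ for $\sqrt b$ in \eqref{eq:small} and a Hessian for the second derivative in Step 4. The leading bias is then $b^2\int K(u)\,u^{\top}Hu\,du/(2g(x))$, where $H$ is the Hessian of $(\mu-\mu(x))g$ at $x$. The two bandwidth conditions become $Nb^4=O(1)$ and $Nb^8\to0$.

\section{Concluding remarks}
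\label{sec:conclusion}

We have derived the asymptotic normality of the kernel quantile estimate from one variance inequality and L\'evy's continuity theorem. Step 1 of the proof replaces the separate analyses of the conditional variance and of the random bias. Step 2 replaces the martingale central limit theorem and its Lindeberg condition. Consistency of $\hat g$ is one more line from the same inequality. Derivatives are used only in the deterministic expansion of the bias, so parts (a) and (b) hold when $\mu$ and $g$ are merely continuous at $x$.

We have not revisited the variance estimate of \citet{deb}. Like them, we have taken \eqref{eq:model} as exact. A natural next question is what happens when the law of $Q_t$ given $X_t$ changes with the number of replicates.

\section{Proofs}
\label{sec:proof}

The condition $\Theta_\infty<\infty$ is used only through the following inequality.

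\begin{lemma}
\label{lem:variance}
Under Assumption~\ref{a:covariate}, every bounded integrable Borel function $f:\R\to\mathbb C$ satisfies
\[
\Bigl\|\sum_{t=1}^nf(X_t)-n\E f(X_0)\Bigr\|\leqslant\sqrt n\,\Bigl(\|f(X_0)\|+\Theta_\infty\int|f|\Bigr).
\]
\end{lemma}

\begin{proof}
Let $P_j=\E(\cdot\mid\F_j)-\E(\cdot\mid\F_{j-1})$. These are orthogonal projections with mutually orthogonal ranges. Since $\bigcap_j\F_j$ is trivial, $f(X_t)-\E f(X_0)=\sum_{k\geqslant0}P_{t-k}f(X_t)$ in mean square. For fixed $k$, the $n$ variables $P_{t-k}f(X_t)$ are orthogonal and have the same norm. Hence the left side of the lemma is at most $\sqrt n\sum_{k\geqslant0}\|P_0f(X_k)\|$. The term $k=0$ is at most $\|f(X_0)\|$. For $k\geqslant1$, integrating out $\eps_0'$ gives
\[
P_0f(X_k)=\E\Bigl[\int f(y)\bigl\{g_k(y\mid\F_0)-g_k(y\mid\F_0^*)\bigr\}\,dy\Bigm|\F_0\Bigr].
\]
Its norm is at most $\theta_k\int|f|$ by the inequalities of Jensen and Minkowski.
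\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The definition of $w$ gives
\begin{equation}
\label{eq:small}
\sup|w|\to0,\qquad \sqrt n\int|w|\leqslant\sqrt b\int|K|\to0 .
\end{equation}
If $f$ is bounded on $B$ and continuous at $x$, the substitution $y=x-bu$ and dominated convergence give
\begin{equation}
\label{eq:moments}
\frac n{\sqrt N}\,\E[(wf)(X_0)]\to f(x)g(x),\qquad n\,\E[(w^2f)(X_0)]\to\phi_Kf(x)g(x).
\end{equation}
In particular $m_n\to\mu(x)$. Put $\xi_t=w(X_t)(Q_t-m_n)$ and $T_n=\sum_{t=1}^n\xi_t$. Fix $s\in\R$ and let $\gamma=s^2\phi_K\sigma^2(x)g(x)/2$.

\medskip
\emph{Step 1: the exponent.} The characteristic function $\chi$ of $e_1$ satisfies $\log\chi(v)=-v^2/2+o(v^2)$ as $v\to0$, with the principal logarithm. Since $w\sigma\to0$ uniformly, for large $n$ we can define a function on $\R$ by
\begin{equation}
\label{eq:ell}
\ell:=\ii sw(\mu-m_n)+\log\chi(sw\sigma)
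=\ii sw(\mu-m_n)-\bigl(\tfrac12+o(1)\bigr)s^2w^2\sigma^2,
\end{equation}
where the $o(1)$ is uniform on $\R$. The first term has mean zero at $X_0$ by the choice of $m_n$, so $n\E\ell(X_0)\to-\gamma$ by \eqref{eq:moments}. Moreover $|\ell|\leqslant|sw|\,\bigl(|\mu-\mu(x)|+o(1)\bigr)$, again uniformly. Thus $n\|\ell(X_0)\|^2\to0$ by \eqref{eq:moments}, and $\sqrt n\int|\ell|\to0$ by \eqref{eq:small}. Writing $L_t=\sum_{j=1}^t\ell(X_j)$ for $0\leqslant t\leqslant n$, we obtain from Lemma~\ref{lem:variance} that
\begin{equation}
\label{eq:lln}
\|L_n+\gamma\|\to0 .
\end{equation}

\emph{Step 2: the characteristic function.} Since $X_t$ is $\G_{t-1}$-measurable, Assumption~\ref{a:errors} gives $\E[\exp(\ii s\xi_t)\mid\G_{t-1}]=\exp\ell(X_t)$. Let
\[
I_t=\ind\{\operatorname{Re}L_t\geqslant-\gamma-1\},\qquad
M_n=\prod_{t=1}^n\exp\bigl\{I_t\bigl(\ii s\xi_t-\ell(X_t)\bigr)\bigr\}.
\]
The indicator $I_t$ is $\G_{t-1}$-measurable. So the $t$th factor, which is bounded and $\G_t$-measurable, has conditional mean $1$ given $\G_{t-1}$. Hence $\E M_n=1$.

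Because $\operatorname{Re}\ell\leqslant0$, the sequence $I_1,\dots,I_n$ consists of some number $\nu\geqslant0$ of ones followed by zeros. Therefore $|M_n|=\exp(-\operatorname{Re}L_\nu)\leqslant\exp(\gamma+1)$. By \eqref{eq:lln}, with probability tending to one we have $\nu=n$, and then $M_n=\exp(\ii sT_n-L_n)$. It follows that $\exp(\ii sT_n)-\exp(-\gamma)M_n$ is uniformly bounded and tends to $0$ in probability. Taking expectations gives $\E\exp(\ii sT_n)\to\exp(-\gamma)$. As $s$ was arbitrary,
\begin{equation}
\label{eq:numerator}
T_n\law\Nor\bigl(0,\phi_K\sigma^2(x)g(x)\bigr).
\end{equation}

\emph{Step 3: the ratio.} Lemma~\ref{lem:variance} with \eqref{eq:small} and \eqref{eq:moments} gives $\sum_tw(X_t)=n\E w(X_0)+O_P(1)$. This sum differs from $\sqrt N\hat g$ by at most $R_n$, so $\hat g\to g(x)$ in probability by \eqref{eq:moments}. On $\{\hat g>0\}$ we also have $\sqrt N\hat g\,(\hat\mu-m_n)=T_n+O(R_n)$. Part (a) now follows from \eqref{eq:numerator} and Slutsky's theorem.

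Next, $Z_n(d_n)=Z_n(\beta_n)+(c+o_P(1))\sqrt N(\beta_n-d_n)$ with $c=\sqrt{g(x)/\phi_K}/\sigma(x)>0$. Along any subsequence on which $\sqrt N(\beta_n-d_n)\to a\in[-\infty,\infty]$, this converges in law to $\Nor(ca,1)$ if $a$ is finite, and is not tight otherwise. This proves (b).

\medskip
\emph{Step 4: the bias.} Let $f$ be either $(\mu-\mu(x))g\ind_B$ or $g\ind_B$. Taylor's theorem for small $v$, and the boundedness of $f$ for the remaining $v$, give
\[
\bigl|f(x+v)+f(x-v)-2f(x)-f''(x)v^2\bigr|\leqslant C\min(v^2,v^4),\qquad v\in\R .
\]
Since $K$ is symmetric, it follows that
\[
\int K(u)f(x-bu)\,du=f(x)+\tfrac12b^2\psi_Kf''(x)+O(r_n),\qquad
r_n=b^2\!\int u^2|K(u)|\min(1,b^2u^2)\,du .
\]
Here $r_n=o(b^2)$ by dominated convergence, and $r_n=O(b^4)$ if $\int u^4|K(u)|\,du<\infty$. By \eqref{eq:weights}, $\beta_n$ is the ratio of these integrals for the two choices of $f$, so
\[
\beta_n=\frac{\tfrac12b^2\psi_K(\mu''g+2\mu'g')(x)+O(r_n)}{g(x)+O(b^2)}=\delta_n+O(r_n+b^4).
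\]
This proves (c), and \eqref{eq:clt} follows from (b) and (c).
\end{proof}

\section{Additional results}
\label{sec:additional}

This section is not needed for the proof. We first show that the statement fails if any one of the points (i)--(v) of Section~\ref{subsec:notations} is ignored. The examples are given at the level of the model \eqref{eq:model}. Unless stated otherwise, $X_t=\eps_t$ is standard normal, $\sigma\equiv1$, the $e_t$ are iid fair signs independent of $(\eps_t)$, $b=n^{-1/5}$, and $K$ is a smooth symmetric probability density supported on $[-1,1]$. In every example the $X_t$ are iid and $g_k(\cdot\mid\F_0)=g$. Thus $\Theta_\infty=0$ and $\hat g\to g(x)$ in probability, and Assumptions 2--6 of \citet{deb} hold as printed.

\begin{itemize}
\item[(i)] \emph{The constant.} Let $\mu(y)=y^2$ and $x=0$. Then $\delta_n=\psi_Kb^2$ and $\sqrt N(2\delta_n-\beta_n)\to\psi_K>0$. By Theorem~\ref{thm:clt}(b), $Z_n(2\delta_n)$ is not asymptotically standard normal.

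\item[(ii)] \emph{The bandwidth.} Let $\mu(y)=y^4$ and $x=0$, with any admissible $b$. Then $\delta_n=0$ and $\beta_n\sim b^4\int u^4K(u)\,du$. So \eqref{eq:clt} holds exactly when $nb^9\to0$.

\item[(iii)] \emph{Causality.} Let $X_t=e_t=\eps_{t+1}$, $\mu\equiv0$ and $x=1$. Assumption~\ref{a:errors} holds, but $Q_t=X_t$. Hence $|\hat\mu-1|\leqslant b$ whenever $\hat g>0$, although $\mu(x)=0$.

\item[(iv)] \emph{Joint independence.} Let $e_t=\zeta\operatorname{sign}(X_t)$, where $\zeta$ is a single fair sign independent of $(\eps_t)$. The $e_t$ are iid fair signs, and each of them is independent of the whole sequence $(\eps_t)$. With $\mu\equiv0$ and $x=1$, however, $\hat\mu=\zeta$ whenever $b<1$ and $\hat g>0$.

\item[(v)] \emph{The tails.} Let $K$ be the standard normal density, $\mu(y)=\exp(\exp(y^2))$ and $x=0$. With probability tending to one, some $X_t$ with $t\leqslant n$ lies in $[\sqrt{\log n},\log n]$. On that event,
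\[
\hat\mu\geqslant n^{-1}\exp\bigl(n-\tfrac12n^{2/5}\log^2n\bigr)-1\to\infty .
\]
\end{itemize}

Point (iv) has a weaker repair, which is all that the argument of \citet{deb} uses: $e_t$ is independent of $\F_t$, $\E(e_t\mid\G_{t-1})=0$ and $\E(e_t^2\mid\G_{t-1})=1$. Theorem~\ref{thm:clt} also holds with this in place of Assumption~\ref{a:errors}. To see it, define $\ell$ in \eqref{eq:ell} with $-v^2/2$ in place of $\log\chi(v)$. The only conclusion affected is $\E M_n=1$, and $\E M_n\to1$ is enough. With $v_t=s(w\sigma)(X_t)$, the partial products of $M_n$ satisfy
\[
M_t-M_{t-1}=\bigl[I_tM_{t-1}\exp(v_t^2/2)\bigr]\bigl(\exp(\ii v_te_t)-\exp(-v_t^2/2)\bigr).
\]
The factor in square brackets is $\G_{t-1}$-measurable and has modulus $I_t|M_t|\leqslant\exp(\gamma+1)$. Expand the last two exponentials to second order in $v_t$ and condition on $\G_{t-1}$, so that only the remainders survive. With $\eta_n=\sup|sw\sigma|\to0$, the independence of $e_t$ and $v_t$ gives
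\[
|\E M_n-1|\leqslant\exp(\gamma+1)\,n\E(v_1^2)\,\Bigl\{\E\bigl[e_1^2\min(1,\eta_n|e_1|)\bigr]+\eta_n^2\Bigr\}.
\]
This tends to $0$ by \eqref{eq:moments} and dominated convergence.

\end{document}
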